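# $L^1$ Bandwidth Selection in Kernel Regression with Replicated Responses: A Sharp Threshold between the Factors 1 and 3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bandwidth of a Nadaraya–Watson estimate, based on $n$ observations with design in $[0,1]^d$, is to be chosen from $[(\log^2n/n)^{1/d},1]$ under integrated absolute error. The regression function is bounded and separated from the constants, but no smoothness is assumed. The design density is bounded above and below, and the errors are nondegenerate with bounded variance. To choose the bandwidth, one may take $N$ further responses at sites of one's choice, at most $m$ at any site. For polynomial budgets $N\ge n^{4/(d+4)}\log^2n$, the smallest factor within which the error of the best bandwidth can be matched, uniformly over such models, is shown to be $1$ if $m\log(1+N/m)/n^{4/(d+4)}\to\infty$, and $3$ otherwise. Thus $o(n)$ replicated responses give asymptotic optimality, while no polynomial number of unreplicated responses improves on the factor 3.

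## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, where $X$ has a density $g$ on $\mathcal X=[0,1]^d$, and let $r(x)=E(Y\mid X=x)$. Writing $K_h(x)=h^{-d}K(x/h)$, the estimate of Nadaraya (1964) and Watson (1964) and its integrated absolute error are

$$r_n(x;h)=\frac{\sum_iY_iK_h(X_i-x)}{\sum_iK_h(X_i-x)},\qquad IAE(h)=\int_{\mathcal X}|r_n(x;h)-r(x)|\,dx, \tag{1.1}$$

with $0/0=0$. A data-based bandwidth $\hat h$ is asymptotically optimal if $IAE(\hat h)/\inf_hIAE(h)\to1$.

For squared error, cross-validation has the corresponding property under weak conditions; see Stone (1984) for densities and Härdle and Marron (1985) for regression. For absolute error the known results are of two kinds.

The first kind relies on smoothness. Assuming two continuous derivatives, Jhun (1988) showed that the limit of the normalized expected error has a unique minimizer, computable by bisection, and proposed to estimate it from a pilot fit. Related results are in Hall and Wand (1988), Devroye (1989) and Wand (1990).

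The second kind needs no smoothness but loses a constant factor. Using the minimum distance method of Yatracos (1985), Devroye and Lugosi (1996, 1997) came within a factor 3 of the best bandwidth for every density. Hengartner and Wegkamp (2001) carried this approach to regression. For selection from an arbitrary finite list of densities, Bousquet, Kane and Moran (2019) showed that 3 cannot be lowered.

In regression, unlike density estimation, a response can be measured again at the same site. We determine how much replication is needed to obtain the factor 1 without smoothness.

An **$(N,m)$-rule** sees the sample, takes at most $N$ further responses, at most $m$ of them at any one site, and then makes its selection. A response at $x$ is a fresh draw from the law of $Y$ given $X=x$. The sites may be chosen sequentially and at random, and distinct sites may be arbitrarily close. The relevant quantity turns out to be

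$$\kappa(N,m)=m\log(1+N/m). \tag{1.2}$$

Our main result, Theorem 3, holds under the assumptions of Section 2 for budgets $n^{4/(d+4)}\log^2n\le N\le n^A$. It says that the best uniformly attainable factor is 1 if $\kappa(N,m)/n^{4/(d+4)}\to\infty$, and is exactly 3 otherwise. For example, let $d=1$ and $N\asymp n^\gamma$ with any $\gamma>4/5$. Then uniform asymptotic optimality is possible if and only if $m$ is of larger order than $n^{4/5}/\log n$.

The positive half comes from an $L^1$ oracle inequality with leading constant $1+\varepsilon$ for any finite list of estimates (Theorem 1). It requires only bounded conditional second moments and a budget polynomial in $m$. For large lists of size at most $e^{\sqrt N}$, its remainder has the best possible order for every leading constant below 3 (Theorem 2).

Several tools are borrowed. Estimation of an $L^1$ norm through the Fourier series of $|z|$ is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). The use of many cheap sites and few expensive ones is the idea of multilevel Monte Carlo (Giles, 2015). Candidates are compared by medians of means, as in Lugosi and Mendelson (2020). The lower bounds use mixing laws whose characteristic functions agree near zero, as in Cai and Jin (2010).

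## 2. Some Preliminaries

A model $f$ consists of a design density $g$ and a response law for every $x\in\mathcal X$. Let $\Lambda\ge1$.

**Assumptions:**

(A.1) $1/\Lambda\le g\le\Lambda$ on $\mathcal X$.

(A.2) $E(Y^2\mid X=x)\le\Lambda^2$ and $E(|Y-r(x)|\mid X=x)\ge1/\Lambda$ for all $x$.

(A.3) $V(r)=\int_{\mathcal X}(r-\int_{\mathcal X}r)^2\ge1/\Lambda$.

(A.4) $K$ is a symmetric Lipschitz density that vanishes outside the unit ball, and $K(0)>0$.

We assume (A.4) throughout, and write $F_\Lambda$ for the class of models satisfying (A.1)–(A.3). Bandwidths range over $H_n=[(\log^2n/n)^{1/d},1]$. A sequence of rules **attains the factor** $\gamma$ if, for every $\Lambda$ and every $\varepsilon>0$,

$$\sup_{f\in F_\Lambda}P_f\Big\{IAE(\hat h)>(\gamma+\varepsilon)\inf_{h\in H_n}IAE(h)\Big\}\to0 .$$

The $L^1$ norm is denoted by $\|\cdot\|$, and "smooth" means $C^\infty$. Positive constants $c,C$ may change from line to line. The function $\kappa$ increases in each argument, and

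$$(\log2)\min(N,m)\le\kappa(N,m)\le N,\qquad\kappa(tN,m)\le t\kappa(N,m)\quad(t\ge1).$$

Extend $g$ by zero, and put

$$\eta=n^{-1/(d+4)},\qquad\sigma(h)=(nh^d)^{-1/2},\qquad g_h=K_h*g,\qquad S_h\varphi=K_h*(\varphi g)/g_h,$$

$$A_h(x)=\frac1n\sum_iK_h(X_i-x)(Y_i-r(x)),\qquad B(h)=\|S_hr-r\|,\qquad R(h)=E\|A_h/g_h\| .$$

**Proposition 1.** (i) Under (A.1) and (A.2) there are $c,C$, depending only on $\Lambda$ and $K$, such that for large $n$ and all $h\in H_n$,

$$\max\{B(h),\,c\sigma(h),\,cV(r)h^2\}\le R(h)\le B(h)+C\sigma(h). \tag{2.1}$$

In particular $R(h)\ge c\eta^2$ on $F_\Lambda$.

(ii) Uniformly on $F_\Lambda$, $\sup_{h\in H_n}|IAE(h)/R(h)-1|\to0$ in probability.

(iii) With probability tending to one uniformly on $F_\Lambda$, $|IAE(h)-IAE(h')|\le n^4|h-h'|$ for all $h,h'\in H_n$.

**Proof.** (i) Choose $u_0\le1/2$ with $K\ge K(0)/2$ on the ball of radius $u_0$. Then $c\le g_h\le\Lambda$ on $\mathcal X$. Since $EA_h/g_h=S_hr-r$ and $\operatorname{Var}A_h(x)\le C\sigma(h)^2$, we have $B\le R\le B+C\sigma$.

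Let $e_i=Y_i-r(X_i)$ and $w_i=K_h(X_i-x)/n$. Conditionally on the design, apply the Marcinkiewicz–Zygmund inequality and then Jensen's inequality. This gives

$$2E|A_h(x)|\ge E\Big|\sum w_ie_i\Big|\ge cE\Big(\sum w_i^2e_i^2\Big)^{1/2}\ge\frac c\Lambda E\Big(\sum w_i^2\Big)^{1/2}.$$

The number of $X_i$ within $u_0h$ of $x$ is binomial with mean at least $cnh^d\to\infty$. So the right side is at least $c\sigma(h)$.

For the remaining bound, cut the segment from $x$ to $y$ into $k=\lceil\sqrt d/(u_0h)\rceil$ equal pieces. The map from $(x,y)$ to the endpoints of one piece has Jacobian $k^{-d}$. By the Cauchy–Schwarz inequality,

$$2V(r)=\iint(r(x)-r(y))^2\le k^{d+2}\iint_{|x-y|\le u_0h}(r(x)-r(y))^2\le\frac C{h^2}\iint K_h(x-y)(r(x)-r(y))^2g(x)g(y).$$

By symmetry the last integral equals $-2\int rg\,EA_h$, which is at most $CB(h)$. This proves (2.1). Finally, $\max\{h^2,\sigma(h)\}\ge\eta^2$.

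(ii) Let $\hat g_h(x)=n^{-1}\sum K_h(X_i-x)$. Both $\hat g_h$ and $g_h$ are Lipschitz in $(x,h)\in\mathcal X\times H_n$ with constant $Cn^2$. Bernstein's inequality on a grid of polynomial size gives $\sup_{x,h}|\hat g_h/g_h-1|\to0$ in probability. Since $r_n-r=A_h/\hat g_h$, it remains to compare $J(h)=\|A_h/g_h\|$ with its mean.

Replace $Y_i$ by $Y_i1\{|Y_i|\le\sqrt n\}$. For all $h$ at once, this changes $J(h)$ by at most $Cn^{-1}\sum|Y_i|1\{|Y_i|>\sqrt n\}$, which has mean $O(n^{-1/2})$. After the replacement, $J(h)=\|\sum\xi_i\|$ with independent $\xi_i$ satisfying $\|\xi_i\|\le Cn^{-1/2}$ and $E\|\xi_i\|^2\le Cn^{-2}$.

The $i$th Doob martingale difference of $J(h)$ is at most $\|\xi_i\|+E\|\xi_i\|$ in absolute value. Bernstein's inequality for martingales (Freedman, 1975) therefore gives

$$P\{|J(h)-EJ(h)|>tn^{-1/2}\}\le2e^{-ct},\qquad t\ge1 .$$

The truncated $J$ has a Lipschitz constant polynomial in $n$. Another grid argument yields $\sup_h|J(h)-R(h)|=O_p(n^{-1/2}\log n)=o_p(\eta^2)$.

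(iii) When $\hat g_h\ge c$ throughout, $r_n(x;h)$ is Lipschitz in $h$ with constant $Cn^3\cdot n^{-1}\sum|Y_i|$. ■

The next two propositions serve the lower bounds. Let $\mathcal N_s$ denote the $N(0,s^2)$ density.

**Proposition 2.** Let $0<\varepsilon<1$ and let $p\ge2$ be an integer. There are laws $\nu_0,\nu_1$ with mean zero and finite $p$th moments such that

$$\int|\theta|\,d\nu_0\le\varepsilon,\qquad\Big|\int|y-v\theta|\,d\nu_1-|y-v|-v\Big|\le\varepsilon(y+v)\quad(y,v\ge0), \tag{2.2}$$

and, for all $s\ge C$,

$$\sup_y\Big|\log\frac{\nu_1*\mathcal N_s(y)}{\nu_0*\mathcal N_s(y)}\Big|\le Ce^{-cs^2}. \tag{2.3}$$

**Proof.** Let $\nu$ put mass $1-\alpha$ at $1$ and mass $\alpha$ at $1-1/\alpha$. It has mean zero, and

$$\int|y-v\theta|\,d\nu=(1-\alpha)(|y-v|+v)+\alpha y .$$

So for small $\alpha$ the pair $(\delta_0,\nu)$ satisfies (2.2) with $\varepsilon/2$.

Let $W$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. Put $W_b(y)=W(y/b)/b$ and $\psi=(\nu-\delta_0)*W_b$, so that $\int\psi=0$. The measure $\nu-\delta_0$ has compact support, mass zero and mean zero. Taylor's formula therefore gives $\int(1+|y|)|\psi(y)|\,dy=O(1/b)$ as $b\to\infty$.

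With $\omega(y)=b^{-1}(1+|y|)^{-p-2}$, define

$$\nu_0=\{\delta_0+(\psi^++\omega)dy\}/Z,\qquad\nu_1=\{\nu+(\psi^-+\omega)dy\}/Z,$$

where $Z=1+O(1/b)$ is the common total mass. The Fourier transform of $\nu_1-\nu_0=(\nu-\delta_0-\psi\,dy)/Z$ vanishes on $[-1/b,1/b]$ and has bounded derivatives of every order. In particular the two laws have the same mean, which is $O(1/b)$. Translate both so that this mean is zero. Then (2.2) holds for a large fixed $b$.

Fourier inversion, with up to $p+2$ integrations by parts, gives for $s\ge1$

$$|(\nu_1-\nu_0)*\mathcal N_s(y)|\le Ce^{-cs^2}(1+|y|)^{-p-2}.$$

The component $\omega$ gives $\nu_0*\mathcal N_s(y)\ge cs^{-p-2}(1+|y|)^{-p-2}$. Dividing proves (2.3). ■

Fix bounded functions $r_1$ and $v\ge0$, a number $0<a<1$ and a Borel set $E\subset\mathcal X$. We define an **ideal experiment** as follows. When a site $x$ is first visited, a fresh variable $\theta(x)$ is drawn, from $\nu_1$ if $x\in E$ and from $\nu_0$ otherwise. Every response at $x$ equals $r_1(x)+av(x)\theta(x)$ plus a fresh $N(0,1)$ error.

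Condition on the sample design points, if any, and on the rule's randomization. Each site is then a function of the earlier responses. Hence the likelihood of the record is a product with one factor for each distinct site, namely the mixture density of the responses there. Put

$$D_E(\varphi)=\int_E\int|\varphi(x)-av(x)\theta|\,d\nu_1(\theta)\,dx+\int_{\mathcal X\setminus E}\int|\varphi(x)-av(x)\theta|\,d\nu_0(\theta)\,dx .$$

**Proposition 3.** The following hold with constants depending only on $\nu_0,\nu_1,p$ and $\sup v$.

(i) Suppose that a group of sites has at most $N$ responses in all and at most $m$ at each site, and that $a^2\kappa(N,m)\le c$. Then changing $E$ changes the product of their likelihood factors by a factor of at most $\sqrt2$.

(ii) Fix a rule that observes at most $N^*$ responses in all, and a compact set $\mathcal G\subset L^1(\mathcal X)$. There is a random function $u$ with $|u|\le\sqrt a\,v$ that has the following property. The experiment with regression function $r_1+u$ and $N(0,1)$ errors can be coupled with the ideal one so that, with probability at least $1-CN^*a^{p/2}$, the two records agree and

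$$\big|\,\|\varphi-u\|-D_E(\varphi)\big|\le Ca^{3/2},\qquad\Big|\int\varphi u\Big|\le Ca^{3/2}(1+\|\varphi\|)\qquad(\varphi\in\mathcal G). \tag{2.4}$$

If $v$ and $v1_E$ are smooth, then so is $u$.

**Proof.** (i) We may suppose $m\le N$. Let $\bar a=a\sup v$ and $\zeta=\bar a^2\kappa(N,m)$, so that $m\bar a^2\le\zeta/\log2$. A site with $v(x)=0$ contributes nothing. At any other site, with $j$ responses, their mean is sufficient for $\theta(x)$, and (2.3) applies with $s^2=1/(ja^2v(x)^2)$. For small $\zeta$, the absolute log likelihood ratio at this site is at most

$$Ce^{-c/(j\bar a^2)}\le Cj\bar a^2e^{-c/(2m\bar a^2)}=Cj\bar a^2(1+N/m)^{-c/(2\zeta)}\le Cj\bar a^2m/N .$$

The sum over the sites is at most $Cm\bar a^2\le C\zeta$.

(ii) Take a grid of cubes of side $t$, translated uniformly at random. Attach independent variables $\theta^0\sim\nu_0$ and $\theta^1\sim\nu_1$ to each cube. Let $0\le\chi\le1$ be a smooth function, periodic with the grid, that vanishes near the faces and equals 1 outside a fraction $\delta$ of each cube. Set $u(x)=av(x)\chi(x)\theta1\{|\theta|\le a^{-1/2}\}$, where $\theta$ is the variable $\theta^1$ of the cube containing $x$ if $x\in E$, and its variable $\theta^0$ otherwise.

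Run the ideal experiment using the cube's variable at the first site visited in each cube, and fresh variables at other sites. Its record is independent of the translation. The two records agree unless one of three events occurs:

- two distinct sites share a cube, which has probability tending to 0 as $t\to0$;
- some site has $\chi\ne1$, which has probability at most $N^*\delta$;
- some site has $|\theta(x)|>a^{-1/2}$, which has probability at most $CN^*a^{p/2}$.

Given the translation, $\|\varphi-u\|$ and $\int\varphi u$ are sums of independent contributions from the cubes. Since $u$ is bounded, their variances tend to zero with $t$. Their means differ from $D_E(\varphi)$ and $0$ by at most $Ca^{3/2}$ and $Ca^{3/2}\|\varphi\|$ respectively, once $\delta\le\sqrt a$. Here we use the zero means and $E|\theta|1\{|\theta|>a^{-1/2}\}\le C\sqrt a$.

Both functionals are Lipschitz in $\varphi$, so the convergence is uniform on $\mathcal G$. Choose $\delta$ and then $t$ small enough. ■

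## 3. Results

We first treat selection from an arbitrary list. In Theorem 1 the sites belong to any space with a known probability measure $\mu$, and $\|\cdot\|$ is the norm of $L^1(\mu)$.

**Theorem 1.** (selection with replicates) Let $\mathcal C\subset L^1(\mu)$ have at most $M$ elements, $M\ge2$. Let $0<\varepsilon,\delta<1$, $A\ge1$ and $N\le m^A$, and put $L=\log(M/\delta)$. Given $\Lambda$, there is a nonsequential $(N,m)$-rule selecting $\hat\varphi\in\mathcal C$ such that, whenever $E(Y^2\mid X=x)\le\Lambda^2$ for all $x$,

$$\|\hat\varphi-r\|\le(1+\varepsilon)\min_{\varphi\in\mathcal C}\|\varphi-r\|+\frac{C\Lambda}{\varepsilon\sqrt{\kappa(N/L,m)}} \tag{3.1}$$

with probability at least $1-\delta$. The constant $C$ depends only on $A$.

**Proof.** By scaling, take $\Lambda=1$, so that $|r|\le1$.

*The design.* Let $b$ be the least odd integer with $b\ge16L$, and put

$$j=\min\Big\{\frac m4,\frac N{80b}\Big\},\qquad s=\frac N{80bj}\ge1,\qquad\lambda=1+\frac{\log s}{18A}.$$

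Either $s=1$, or $j=m/4$ and $s\le(4j)^A$. In both cases $\kappa(N/L,m)\le C\lambda j$.

If $j$ is below a constant depending on $A$, then $\kappa(N/L,m)\le C$, and the candidate of smallest norm satisfies (3.1). So we may assume that $j$ is large. Let $T$ be the largest power of 2 with $T^2\le\lambda j$. Then

$$\kappa(N/L,m)\le CT^2,\qquad T^{4/3}\le j,\qquad e^{4\lambda}\le Cs,\qquad\lambda^2e^{2\lambda}\le e^{3\lambda}\le Cj^{1/6}\le CT^{1/3}. \tag{3.2}$$

The design consists of $b$ independent batches. Each batch has levels $k=0,\dots,\log_2T-1$. At level $k$, draw $s_k$ independent sites from $\mu$ and take $2j_k$ responses at each, where

$$s_k=\lceil s2^{7k/6}\rceil,\qquad j_k=\lceil j2^{-4k/3}\rceil .$$

Each draw uses at most $4j\le m$ responses. If $\mu$ has atoms, repeated draws of an atom are counted as separate sites. The total number of responses is at most $8bjs\sum_k2^{-k/6}\le N$.

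*The statistic at one site.* Consider a site $x$ of level $k$, with responses $Y_1,\dots,Y_{2j_k}$. Let $W$ be the mean of the first $j_k$ responses, clipped to $[-1,1]$. With $\mathrm i=\sqrt{-1}$, put

$$U_x(t)=e^{\mathrm itW}\prod_{l=j_k+1}^{2j_k}\Big(1+\frac{\mathrm it(Y_l-W)}{j_k}\Big).$$

We use this for $t\in I_k$, the set of odd integers in $[T2^{-k-1},T2^{-k})$. For these, $t^2/j_k\le\lambda$.

Given $x$ and $W$, the product has mean $(1+\mathrm iy/j_k)^{j_k}$, where $y=t(r(x)-W)$. We have $|y|\le2t$ and $E(y^2\mid x)\le t^2/j_k$. Factoring the difference of two $j_k$th powers shows that

$$|(1+\mathrm iy/j_k)^{j_k}-e^{\mathrm iy}|\le\frac{y^2}{2j_k}e^{y^2/(2j_k)} .$$

Also $E\{(Y_l-W)^2\mid x,W\}\le4$ for $l>j_k$. Therefore, given $x$,

$$|EU_x(t)-e^{\mathrm itr(x)}|\le\frac{t^2e^{2\lambda}}{j_k^2},\qquad E|U_x(t)|^2\le\Big(1+\frac{4t^2}{j_k^2}\Big)^{j_k}\le e^{4\lambda}. \tag{3.3}$$

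*The score of one batch.* Let $\bar\varphi$ be $\varphi$ clipped to $[-1,1]$, so that $|\varphi-r|=|\varphi-\bar\varphi|+|\bar\varphi-r|$. Recall that

$$|z|=\frac\pi2-\frac4\pi\sum_{t=1,3,5,\dots}\frac{\cos tz}{t^2}\qquad(|z|\le\pi).$$

Accordingly, define

$$Z(\varphi)=\|\varphi-\bar\varphi\|+\frac\pi2-\frac4\pi\sum_k\frac1{s_k}\sum_{x\text{ of level }k}\ \sum_{t\in I_k}\frac{\operatorname{Re}\{e^{-\mathrm it\bar\varphi(x)}U_x(t)\}}{t^2}.$$

By (3.3) and (3.2),

$$\big|EZ(\varphi)-\|\varphi-r\|\big|\le\frac CT+Ce^{2\lambda}\sum_k\frac{T2^{-k}}{j_k^2}\le\frac CT+\frac{Ce^{2\lambda}T^{8/3}}{j^2}\le\frac CT+\frac{C\lambda^2e^{2\lambda}}{T^{4/3}}\le\frac CT. \tag{3.4}$$

Now consider $Z(\varphi)-Z(\varphi')$. By Minkowski's inequality, its innermost sum at a site $x$ of level $k$ has conditional $L^2$ norm at most

$$e^{2\lambda}\sum_{t\in I_k}t^{-2}\min\{2,\,t|\varphi(x)-\varphi'(x)|\}\le Ce^{2\lambda}\min\{2^k/T,\,|\varphi(x)-\varphi'(x)|\}.$$

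The square of a minimum is at most the product of its two terms. The sites are independent, so

$$\operatorname{Var}\{Z(\varphi)-Z(\varphi')\}\le Ce^{4\lambda}\sum_k\frac{2^k\|\varphi-\varphi'\|}{Ts_k}\le\frac{C\|\varphi-\varphi'\|}T. \tag{3.5}$$

*The selection.* Let $\hat D(\varphi,\varphi')$ be the median of $Z(\varphi)-Z(\varphi')$ over the batches. Put $\varepsilon'=\varepsilon/8$ and $\Delta=C/(\varepsilon T)$. By (3.4), (3.5) and Chebyshev's inequality, each batch is within $\varepsilon'\|\varphi-\varphi'\|+\Delta$ of $\|\varphi-r\|-\|\varphi'-r\|$ with probability at least $3/4$. By Hoeffding's inequality, all the medians obey this bound with probability at least $1-M^2e^{-b/8}\ge1-\delta$.

Let $\hat\varphi$ minimize

$$\max_{\varphi'\in\mathcal C}\{\hat D(\varphi,\varphi')-\varepsilon'\|\varphi-\varphi'\|\}.$$

On the event above, this maximum is at most $\Delta$ at a best candidate $\varphi^*$, and hence also at $\hat\varphi$. Taking $\varphi'=\varphi^*$ gives

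$$\|\hat\varphi-r\|-\|\varphi^*-r\|\le2\varepsilon'\|\hat\varphi-\varphi^*\|+2\Delta\le2\varepsilon'(\|\hat\varphi-r\|+\|\varphi^*-r\|)+2\Delta .$$

Rearranging and using (3.2) proves (3.1). ■

**Theorem 2.** (sharpness of the remainder) Let $0<\varepsilon<1$ and $A\ge1$. There are $c,M_0,N_0$, depending only on $\varepsilon$ and $A$, with the following property. If $N_0\le N\le m^A$ and $M_0\le M\le e^{\sqrt N}$, there is a list $\mathcal C\subset L^1[0,1]$ of at most $M$ functions such that, for every $(N,m)$-rule using no initial sample, some $r$ with $|r|\le1$ and $N(0,1)$ errors satisfies

$$\min_{\mathcal C}\|\varphi-r\|\ge\frac c{\sqrt{\kappa(N/\log M,m)}},\qquad P\Big\{\|\hat\varphi-r\|\ge(3-\varepsilon)\min_{\mathcal C}\|\varphi-r\|\Big\}\ge1-\varepsilon .$$

**Proof.** Let $\delta$ be small, $M_0=q=\lceil1/\delta\rceil$ and $b=\lfloor\log M/\log q\rfloor$. Divide $[0,1]$ into $b$ equal blocks, and each block into $q$ equal cells. The candidates are the $q^b$ functions $a1_{E'}$, where $E'$ consists of one cell from each block.

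Apply Proposition 2 with $\delta/q$ and $p>8A$. Consider the ideal experiment with $r_1=0$, $v=1$, and $E$ drawn uniformly from the $q^b$ sets. Take $a^2=c/\kappa(N/(\delta b),m)$, with $c$ from Proposition 3(i). Then $a\asymp\kappa(N/\log M,m)^{-1/2}$ and $a\le CN^{-1/(4A)}$.

At most a fraction $\delta$ of the blocks receive more than $N/(\delta b)$ responses. The posterior law of $E$ is a product over blocks. In each of the other blocks it gives every cell probability at most $2/q$, by Proposition 3(i). So the fraction of blocks in which the rule selects the true cell has mean at most $3\delta$. It is therefore at most $\sqrt\delta$ with probability at least $1-3\sqrt\delta$.

If $E'$ agrees with $E$ in a fraction $\omega$ of the blocks, then (2.2) gives

$$D_E(a1_{E'})=(a/q)\{3-2\omega+O(\delta)\}.$$

Apply Proposition 3(ii) with $\mathcal G=\mathcal C$, noting that $Na^{p/2}\to0$. Averaging over $(E,u)$ yields one realization $r=u$ that satisfies (2.4) and for which the selected set has $\omega\le\sqrt\delta$ with probability at least $1-4\sqrt\delta$. Both claims follow for small $\delta$ and large $N_0$. ■

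In bandwidth selection the candidates are not ours to choose. We must make the kernel estimates themselves behave like the list in Theorem 2, and must control every bandwidth in $H_n$.

Write $(G,r)$ for the model with design density proportional to $G$, regression function $r$ and $N(0,1)$ errors. If $G>0$ and $r$ are smooth, then $S_hr-r$ is $O(h)$ within distance $h$ of the boundary and $O(h^2)$ elsewhere. Hence $B(h)\le\beta h^2$ for some $\beta$ and all $h\le1$.

**Proposition 4.** Let $\varepsilon>0$ be small, let $A\ge1$, and let $Q$ be a closed cube in the interior of $\mathcal X$, with sides parallel to the axes and volume $|Q|$. There is $c_*=c_*(\varepsilon,A,Q,K)>0$ with the following property.

Let $(G_0,r_0)$ be smooth, with $1\le G_0\le1+1/\varepsilon$, $\sup|r_0|<1$, $V(r_0)>0$ and bias $B_0(h)\le\beta h^2$. Suppose that $G_0=1$ and $r_0=0$ near $Q$. Fix $\tau>0$ with $\beta\le c_*\tau^{1+4/d}$, and put $a=\tau\eta^2$.

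If $n$ is large, $N\le n^A$ and $a^2\kappa(N,m)\le c_*$, then for every $(N,m)$-rule there is a smooth model $(G,r)$ under which

$$P\Big\{IAE(\hat h)\ge(3-C\varepsilon)a|Q|,\ \ \inf_{H_n}IAE\le(1+C\varepsilon)a|Q|\Big\}\ge1-4\varepsilon. \tag{3.6}$$

Here $C$ is an absolute constant. The pair $(G,r)$ equals $(G_0,r_0)$ outside $Q$, and satisfies $1\le G\le1+1/\varepsilon$ and $\sup|r-r_0|=O(\eta)$.

**Proof.** *Construction.* Divide $Q$ into equal cubical tiles of side $\ell=(1+o(1))(\rho/\tau^2)^{1/d}\eta$, with $\rho$ to be chosen. Rescale each tile to $[-1/2,1/2]^d$ and write $h=\ell z$. A function on this standard tile is repeated on all tiles and set to zero outside $Q$. Put

$$k_z(y)=\sum_{j\in\mathbb Z^d}K_z(y-j),$$

which has integral 1 over the standard tile.

Let $q=\lceil\varepsilon^{-2}\rceil$. Choose $z_1<\dots<z_q=1/4$ with very large successive ratios. Then the $K_{z_i}$ are concentrated on disjoint annuli. So there are smooth $v_i\ge0$, with disjoint compact supports in $\{0<|y|<1/2\}$, such that $\int|v_i-k_{z_i}|\le\varepsilon$. Put

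$$v=\sum_iv_i,\qquad E_i=\{v_i>0\},\qquad\omega_i(z)=\int\min(k_z,v_i),$$

the integral being over the standard tile. Then

$$\omega_i(z_i)\ge1-\varepsilon,\qquad\sum_i\omega_i(z)\le1\quad\text{for every }z. \tag{3.7}$$

Take $\nu_0,\nu_1$ from Proposition 2 with $\varepsilon/q$ and $p>(d+4)A$.

We have $\sigma(\ell z)=(1+o(1))a(\rho z^d)^{-1/2}$. Let $c_1,C_1$ be the constants in (2.1) for $\Lambda=1+1/\varepsilon$. Choose $\rho$ large, and then $z_0<z_1$ small, so that for large $n$

$$C_1\sigma(\ell z_1)\le\varepsilon a|Q|,\qquad c_1\sigma(\ell z_0)\ge4a|Q|. \tag{3.8}$$

Neither choice depends on $\tau$. If $c_*$ is small enough, then also $\beta\ell^2\le\varepsilon a|Q|$.

Let $0\le\chi\le1$ be a smooth bump supported in $\{|y|\le w\}$, with $\int\chi^2\ge\frac12\int\chi>0$. Define

$$G=G_0+\chi/\varepsilon,\qquad\psi=\frac{\chi}{\int\chi(1+\chi/\varepsilon)},\qquad r_1=r_0+a\psi .$$

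On the standard tile, $\int\psi G=1$ but $\int\psi\le2\varepsilon$. For the periodic extensions, $K_z*G\to1$ and $K_z*(\psi G)-k_z\to0$ as $w\to0$. The convergence is uniform in $y$ and in $z\ge z_0$, because $K$ is Lipschitz with compact support. Fix $w$ so small that, for $z\ge z_0$, we have $|S_h\psi-k_z|\le\varepsilon$ at every point whose kernel window lies in $Q$.

*The risk.* Let $\mathcal G$ consist of the functions $S_hr_1-r_1$ and $K_h(\cdot-x)g/g_h(x)$, for $h\in H_n$ and $x\in\mathcal X$. It is compact in $L^1$. Suppose that $u$, as in Proposition 3(ii), satisfies (2.4) with $E=E_i$, and let $r=r_1+u$. Then $\sup|r-r_0|=O(\sqrt a)=O(\eta)$. Moreover $|S_hu|=O(a^{3/2})$, so uniformly in $h$,

$$B(h)=D_{E_i}(S_hr_1-r_1)+o(a).$$

Let $\ell z_0\le h\le\sqrt\eta$. We evaluate $D_{E_i}$ region by region.

- The layer of width $h+\ell$ around $\partial Q$ contributes $o(a)$, since $\psi$ and $v$ are bounded independently of $n$.
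- The rest of the complement of $Q$ contributes $B_0(h)$.
- On each remaining tile, $(S_hr_1-r_1)/a$ is within $3\varepsilon$ of $k_z$ in the $L^1$ norm of the standard tile. By (2.2) the tile contributes $a\ell^d\{\int|k_z-v_i|+\int v_i+O(\varepsilon)\}$.

Hence, with an absolute constant in the $O$ term,

$$B(h)=a|Q|\{3-2\omega_i(z)+O(\varepsilon)\}+B_0(h). \tag{3.9}$$

For $h<\ell z_0$ we have $R(h)\ge4a|Q|$ by (2.1) and (3.8). The same holds for $h>\sqrt\eta$ and large $n$, since then $R(h)\ge c_1V(r)\eta$. Together with (3.7)–(3.9), this gives

$$R(\ell z_i)\le(1+C\varepsilon)a|Q|,\qquad R(h)\ge(3-C\varepsilon)a|Q|\ \text{ whenever }\omega_i(h/\ell)\le\varepsilon. \tag{3.10}$$

*The index $i$ cannot be found.* Draw $i$ uniformly from $\{1,\dots,q\}$ and run the ideal experiment with $E=E_i$, including the initial sample. The design density does not depend on $i$.

Apply Proposition 3(i) twice. Use $(2N,2m)$ for the sites measured by the rule, which may include sample points. Use $(n,1)$ for the other sample points. Both applications are allowed, because $a^2\kappa(2N,2m)\le2c_*$ and $a^2\kappa(n,1)\to0$. Thus every index has posterior probability at most $2/q$.

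By (3.7), at most $1/\varepsilon$ indices have $\omega_i(\hat h/\ell)>\varepsilon$. The true index is among them with probability at most $2\varepsilon$.

Since $(n+N)a^{p/2}\to0$, Proposition 3(ii) and averaging give one pair $(i,u)$ that satisfies (2.4) and for which $P\{\omega_i(\hat h/\ell)\le\varepsilon\}\ge1-3\varepsilon$ under $(G,r_1+u)$. For large $n$ all these models lie in one class $F_\Lambda$, determined by $\varepsilon$ and $V(r_0)$. Now (3.10) and Proposition 1(ii) give (3.6). ■

We can now prove the main result.

**Theorem 3.** (the threshold) Let $N=N_n\le n^A$ and $m=m_n$ be positive integers, and put

$$\Gamma_n=\frac{m\log(1+N/m)}{n^{4/(d+4)}} .$$

(a) If $N\ge n^{4/(d+4)}\log^2n$ and $\Gamma_n\to\infty$, then a sequence of nonsequential $(N,m)$-rules attains the factor 1.

(b) If $\Gamma_n\not\to\infty$, then no factor below 3 is attainable. More precisely, for each $\varepsilon>0$ there is $\Lambda$ such that every sequence of $(N,m)$-rules satisfies

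$$\limsup_{n\to\infty}\ \sup_{f\in F_\Lambda}P_f\Big\{IAE(\hat h)\ge(3-\varepsilon)\inf_{H_n}IAE\Big\}\ge1-\varepsilon. \tag{3.11}$$

If $\liminf\Gamma_n=0$, the supremum can be replaced by a single $f\in F_\Lambda$, depending on the rules but not on $n$, with continuous $r$ and $N(0,1)$ errors.

(c) If $N\ge n^{4/(d+4)}\log^2n$, then the factor 3 is attained with $m=1$.

**Proof.** Condition on the sample. Let $\mathcal C$ consist of the estimates $r_n(\cdot;h)$ for $h$ in a grid of mesh $n^{-5}$ in $H_n$, and take $M=n^6$. By Proposition 1, with probability tending to one uniformly on $F_\Lambda$,

$$\min_{\mathcal C}\|\varphi-r\|\le\inf_{H_n}IAE+1/n,\qquad\inf_{H_n}IAE\ge c\eta^2 .$$

So in (a) and (c) it suffices to select from $\mathcal C$ with the stated factor and an additive error $o(\eta^2)$.

(a) We first show that $\eta^4\kappa(N/\log n,m)\to\infty$. If $N/m\ge\log^{3/2}n$, then

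$$\kappa(N/\log n,m)\ge m\log\{1+(N/m)^{1/3}\}\ge\kappa(N,m)/3 .$$

Otherwise $\min(N/\log n,m)\ge N/\log^{3/2}n\ge\eta^{-4}\sqrt{\log n}$. This proves the claim.

Next, $\Gamma_n\to\infty$ and $N\le n^A$ imply that $m\ge\eta^{-4}/\log n$ eventually. Hence $N\le m^{A'}$ for a fixed $A'$. Apply Theorem 1 with Lebesgue measure, $\delta=1/n$, and sequences $\varepsilon_n\to0$ and $\Lambda_n\to\infty$. If these vary slowly enough, the remainder in (3.1) is $o(\eta^2)$. The resulting rule does not depend on $\Lambda$.

(b) It suffices to obtain (3.11) with $C\varepsilon$ in place of $\varepsilon$. Suppose that $\Gamma_n\le\Gamma$ along a subsequence. Fix $Q$, and take $G_0=1$ and $\tau^2=c_*/\Gamma$. Let $r_0$ be a smooth bump supported away from $Q$, scaled down until $\sup|r_0|<1$ and $\beta\le c_*\tau^{1+4/d}$. Since $a^2\kappa(N,m)=\tau^2\Gamma_n$, Proposition 4 applies along the subsequence and gives (3.11).

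Now let $\liminf\Gamma_n=0$. Start from $G_0=1$ and a fixed small bump $r_0$, and apply Proposition 4 repeatedly. At stage $j$, choose a cube $Q_j$ disjoint from the earlier cubes and from the support of $r_0$. The current model is smooth, so it has a finite $\beta$. Choose $\tau_j$ large enough for this $\beta$, and then a large $n_j>n_{j-1}$ with $\tau_j^2\Gamma_{n_j}\le c_*$. Modify the model on $Q_j$ so that (3.6) holds at $n_j$, with $a=a_j$.

The cubes can be taken arbitrarily small, and the sample sizes arbitrarily large. So for any $\delta_j>0$ fixed after stage $j$, we can arrange that all later cubes have total volume at most $\delta_j$, and that all later changes of $r$ total at most $\delta_j$ in supremum norm. We also keep $\sup|r|<1$ and $V(r)\ge V(r_0)/2$. The limiting model then has continuous $r$ and lies in a class $F_\Lambda$ that does not depend on the rules.

Compare the limiting model with that of stage $j$, at sample size $n_j$. By the chain rule for relative entropy and Pinsker's inequality, the laws of their records differ in total variation by at most

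$$C_\varepsilon n_j\delta_j+(n_j+N_{n_j})^{1/2}\delta_j,$$

where the first term accounts for the design. For a given record, the two losses differ by at most $\delta_j$ at every $h$. Choose $\delta_j\le\varepsilon a_j|Q_j|$ so small that the displayed bound is at most $\varepsilon$. Then (3.6), with larger absolute constants, holds for the limiting model at every $n_j$.

(c) This is the argument of Yatracos and of Devroye and Lugosi. Take one response at each of $N$ independent uniform sites. For each function $e=\operatorname{sign}(\varphi-\varphi')$ with $\varphi,\varphi'\in\mathcal C$, estimate $\int er$ by the median $\hat J_e$ of $\lceil C\log n\rceil$ batch means of $e(X)Y$. With probability tending to one, all errors are at most $\Delta=C\Lambda(\log n/N)^{1/2}=o(\eta^2)$.

Let $\hat\varphi$ minimize $\max_e|\int e\varphi-\hat J_e|$, and let $\varphi^*$ be a best candidate. Then

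$$\|\hat\varphi-\varphi^*\|\le2\max_e\Big|\int e\varphi^*-\hat J_e\Big|\le2\|\varphi^*-r\|+2\Delta ,$$

and the triangle inequality completes the proof. ■

**Remark 1.** The threshold is not caused by irregular designs. Part (b) remains true for the uniform design if 3 is replaced by 2. In Proposition 4 take $G=1$ and $\psi=\chi/\int\chi$. For small $w$, the support of $\psi$ misses that of $v$ and carries at most $\varepsilon$ of the mass of each $k_z$ with $z\ge z_0$. The spike then adds $1+O(\varepsilon)$ inside the braces in (3.9). The two values in (3.10) become 2 and 4 instead of 1 and 3, and the rest of the proof is unchanged.

**Remark 2.** Theorem 1 uses nothing about the origin of the candidates. It applies equally to a finite list of kernels, bandwidth matrices, local polynomial fits or unrelated estimates. The error law may be unknown and may vary with $x$, and its variance is never estimated.

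**Remark 3.** Two boundary cases are left open. Since $\kappa\le N$, part (b) shows that $N/n^{4/(d+4)}\to\infty$ is necessary for the factor 1, whereas part (a) asks this ratio to be at least $\log^2n$. Also, when $\Gamma_n$ stays between two positive constants, we have excluded optimality that is uniform on each $F_\Lambda$, but not optimality at each fixed $f$.
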